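# Saddle points and sharp $L^q$ bounds for Meyer's cartoon-texture decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kindermann and Osher proved that Meyer's decomposition of an image $f\in L^2$ is given by a saddle point, on simply connected Lipschitz domains in dimension one or two. We prove this on every open set in every dimension, and we estimate the solutions. If also $f\in L^q$, $1<q<\infty$, then every cartoon part satisfies $\|u\|_q\le K_q\|f\|_q$, whatever the regularization parameter. The constant $K_q$ is the value of a finite-dimensional problem, and it is the best constant valid for all domains, already among planar polygons. We have $K_2=3/\sqrt8$, and $K_q\sim q^*/\log q^*$ as $q^*=\max\{q,q/(q-1)\}\to\infty$. For $f\in L^2\cap L^\infty$ we prove a maximum principle up to a constant on $\mathbb R^n$ and on bounded Lipschitz domains, and we show that no single constant serves for all polygons. Finally, a truncated form of the optimality system is solvable for all $f\in L^q$, $1<q<\infty$, although the functional may then be identically infinite.

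## 1 Introduction

A cartoon-texture decomposition writes an image as $f=u+v$, where $u$ carries the shapes and $v$ the oscillations. In the model of Rudin, Osher and Fatemi (ROF) [15], $u$ is measured by its total variation and $v$ in $L^2$. Meyer [14] suggested measuring $v$ in the G-norm $\|\cdot\|_*$, which is dual to the total variation. The cartoon part then minimizes

$$M(u)=\lambda\|f-u\|_*+|u|_{BV},\qquad\lambda>0. \tag{1}$$

Kindermann and Osher [10, Theorem 3.3] showed that for $f\in L^2$ this problem has a saddle point $(u,p)$, and that every minimizer belongs to one. Their proof uses the embedding of $BV$ into $L^2$, which restricts both the dimension and the domain.

A second question is how large the cartoon can be in comparison with the image. The ROF-model obeys a maximum principle, but the fidelity term in (1) is nonlocal and need not decrease when $u$ is truncated. We are not aware of an earlier estimate $\|u\|_q\le C\|f\|_q$ for minimizers of (1) with $q\ne2$ and $C$ independent of $\lambda$, nor of a sharp constant for any $q$.

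We first extend the saddle point theorem to arbitrary open subsets of $\mathbb R^n$. This step is short. The main results are the following estimates, which hold for $f\in L^2$, all $\lambda>0$ and all minimizers $u$.

* On every open set, $\|u\|_q\le K_q\|f\|_q$ for $1<q<\infty$, and a weak type estimate holds for $q=1$ (Theorem 4.4).
* On $\mathbb R^n$, $\|u\|_\infty\le Cn\|f\|_\infty$ with an absolute constant $C$. On a bounded Lipschitz domain there is an extra factor, logarithmic in the isoperimetric constant (Theorem 4.5).
* In each dimension $n\ge2$, no constant below $K_q$ is valid for all bounded Lipschitz domains, and for $q=\infty$ no finite one is (Theorem 5.3). In particular the exact maximum principle fails.

The dual variable satisfies similar bounds. They allow us to solve the optimality system, in truncated form, for all data in $L^q$, $1<q<\infty$ (Theorem 4.6).

Section 2 collects what we need about the G-norm, and Section 3 treats the saddle point problem. The estimates are proved in Section 4 and their sharpness in Section 5.

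## 2 G-norm

Throughout, $\Omega\subset\mathbb R^n$ is a nonempty open set and $n\ge1$. Integrals and the norms $\|\cdot\|_q$ are taken over $\Omega$ unless stated otherwise. For $u\in L^1_{loc}$ we write $|u|_{BV}=|Du|(\Omega)\in[0,\infty]$, and $P(E)=|\chi_E|_{BV}$ is the perimeter in $\Omega$. From [1] we use lower semicontinuity, local compactness in $L^1$, the product rule with Lipschitz functions, and the coarea formula in the form

$$|\theta(u)|_{BV}=\int_{\mathbb R}\theta'(t)P(\{u>t\})\,dt\qquad(\theta\text{ nondecreasing and Lipschitz}).$$

Let $X$ be the space of all $u\in L^1+L^\infty$ with $|\{|u|>t\}|<\infty$ for every $t>0$. It contains $L^q$ for $1\le q<\infty$. The truncations

$$T_k(s)=\operatorname{sgn}(s)\min\{(|s|-1/k)_+,\,k\},\qquad k\in\mathbb N,$$

map $X$ into $L^1\cap L^\infty$ and do not increase the variation. For $v\in X$ we define

$$\|v\|_*=\sup\Big\{\int v\zeta\ :\ \zeta\in L^1\cap L^\infty,\ |\zeta|_{BV}\le1\Big\}\in[0,\infty]. \tag{2}$$

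If $v\in L^2$, truncation shows that the supremum may be taken over $\zeta\in L^2$ instead. Thus (2) agrees with the G-norm of [10, (6)] in the setting of that paper. It is weakly lower semicontinuous on $L^q$, $1<q<\infty$, and vanishes only for $v=0$. We have

$$\Big|\int v\zeta\Big|\le\|v\|_*|\zeta|_{BV} \tag{3}$$

if both factors are finite and either $\zeta\in L^1\cap L^\infty$ or $v,\zeta\in L^2$. Since $\|\nabla\cdot g\|_*\le\|g\|_\infty$ for $g\in C_c^1(\Omega;\mathbb R^n)$, it follows that

$$|\zeta|_{BV}=\sup\Big\{\int v\zeta\ :\ v\in L^2,\ \|v\|_*\le1\Big\}\qquad(\zeta\in L^2). \tag{4}$$

Our substitute for the embedding theorem is a variant of the familiar inequality $\|u\|_2^2\le\|u\|_*|u|_{BV}$ (compare [14]).

**Lemma 2.1.** *Let $f\in L^2$ and $u\in X$, with $|u|_{BV}$ and $\|f-u\|_*$ finite. Then $u\in L^2$ and*
$$\|u\|_2\le\|f\|_2+\big(\|f-u\|_*|u|_{BV}\big)^{1/2}.$$

*Proof.* By (3),
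$$\|T_k(u)\|_2^2\le\int uT_k(u)\le\|f\|_2\|T_k(u)\|_2+\|f-u\|_*|u|_{BV}.$$
Solve for $\|T_k(u)\|_2$ and let $k\to\infty$. $\square$

Pairs which give equality in (3) are called extremal [14]. It is well known that extremality passes to level sets (see [10, Section 2] and [5, Lemma 1]). We need a localized form of this fact.

**Lemma 2.2.** *Let $\mu>0$, and let $\zeta,g,h\in L^2$ satisfy $\|g\|_*\le\mu$, $\|h\|_*\le\mu$ and $\int g\zeta=\mu|\zeta|_{BV}$. Let $\psi=\theta(\zeta)$, where $\theta$ is nondecreasing and Lipschitz with $\theta(0)=0$. Then for every Lipschitz function $\eta:\mathbb R^n\to[0,1]$ with $\nabla\eta\in L^2$,*

$$\int\eta h\psi-\mu\int|\nabla\eta||\psi|\ \le\ \mu\int\eta\,|D\psi|\ \le\ \int\eta g\psi+\mu\int|\nabla\eta||\psi|. \tag{5}$$

*Proof.* The first inequality follows from (3) and the product rule. For the second we may assume $\theta'\le1$. The coarea formula gives $|\zeta|_{BV}=|\psi|_{BV}+|\zeta-\psi|_{BV}$. The inequalities $\int g\psi\le\mu|\psi|_{BV}$ and $\int g(\zeta-\psi)\le\mu|\zeta-\psi|_{BV}$ therefore add up to an equality, so both are equalities. Hence

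$$\int\eta g\psi=\mu|\psi|_{BV}-\int g(1-\eta)\psi\ge\mu|\psi|_{BV}-\mu\int(1-\eta)|D\psi|-\mu\int|\nabla\eta||\psi|.\qquad\square$$

## 3 Meyer-decomposition

We briefly recall the earlier work on (1). Existence of minimizers was treated in [4] for discrete images and in [3] for bounded planar domains. Haddad and Meyer [9] showed that minimizers need not be unique, which is why we state our estimates for all of them. A model with three components is analyzed in [8], and more general pairs of dual functionals in [11]. The work closest to ours is [10], which introduces the Lagrangian

$$L(u,p)=\lambda\int(f-u)p+|u|_{BV}, \tag{6}$$

together with the dual problem and the optimality conditions below, for $n\le2$.

We consider $L$ on $\mathcal A\times\mathcal B$, where

$$\mathcal A=\{u\in L^2:|u|_{BV}<\infty\},\qquad\mathcal B=\{p\in\mathcal A:|p|_{BV}\le1\}.$$

On a bounded Lipschitz domain with $n\le2$ we have $\mathcal A=BV$. On sets of infinite measure we do not require $u\in L^1$. No condition is imposed on the mean of $f$.

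**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be open, $f\in L^2$ and $\lambda>0$. Then*

$$\min_{u\in X}M(u)=\max\Big\{\lambda\int fp\ :\ p\in\mathcal B,\ \|p\|_*\le\frac1\lambda\Big\}\le\sqrt\lambda\,\|f\|_2, \tag{7}$$

*and both extrema are attained. Every minimizer lies in $\mathcal A$. The saddle points of $L$ are exactly the pairs $(u,p)$ formed by a minimizer and a maximizer. For each of them, $v=f-u$, $\mu=\|v\|_*$ and $w=\lambda\mu p$ satisfy*

$$\|v\|_*\le\mu,\qquad\|w\|_*\le\mu,\qquad\int wu=\mu|u|_{BV},\qquad\int vw=\mu|w|_{BV}. \tag{8}$$

*Proof.* By Lemma 2.1, $M$ is infinite outside $\mathcal A$, so

$$V(f):=\inf_XM=\inf\{|u|_{BV}+\lambda\|v\|_*\ :\ u,v\in L^2,\ u+v=f\}.$$

If $u_j+v_j\to f$ in $L^2$ and $|u_j|_{BV}+\lambda\|v_j\|_*$ is bounded, the same lemma bounds $u_j$ and $v_j$ in $L^2$. Passing to weak limits, we see that $V$ is lower semicontinuous on $L^2$ and that the infimum is attained when it is finite.

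The function $V$ is also convex and positively homogeneous, with $V(0)=0$. By the Fenchel–Moreau theorem [7, Chapter I] it is the support function of the closed convex set

$$Y=\Big\{g\in L^2:\int gh\le V(h)\text{ for all }h\in L^2\Big\}.$$

Now $g\in Y$ means that $\int gu\le|u|_{BV}$ and $\int gv\le\lambda\|v\|_*$ for all $u,v\in L^2$. By (3) and (4), this says $\|g\|_*\le1$ and $|g|_{BV}\le\lambda$. In particular $\|g\|_2^2\le\lambda$, so $Y$ is weakly compact. With $g=\lambda p$ we obtain (7).

For $u\in\mathcal A$ we have $\sup_{\mathcal B}L(u,\cdot)=M(u)$. For $p\in\mathcal B$, the value $\inf_{\mathcal A}L(\cdot,p)$ is $\lambda\int fp$ if $\|p\|_*\le1/\lambda$, and $-\infty$ otherwise. Together with (7), this identifies the saddle points. At a saddle point,

$$M(u)=\lambda\int up+\lambda\int vp\le|u|_{BV}+\lambda\mu|p|_{BV}\le M(u).$$

Equality holds term by term, which gives (8). $\square$

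For $\mu>0$, the conditions (8) are the weak form of the system

$$-\mu\,\nabla\cdot\frac{\nabla u}{|\nabla u|}=w,\qquad-\mu\,\nabla\cdot\frac{\nabla w}{|\nabla w|}=f-u. \tag{9}$$

It is proposed in [10] to prescribe $\mu$ rather than $\lambda$. This is possible in the present generality too.

**Corollary 3.2.** *Let $f\in L^2$ and $\mu>0$. The problem of minimizing $|u|_{BV}$ over $u\in X$ subject to $\|f-u\|_*\le\mu$ has a solution. Every solution $u$ lies in $\mathcal A$ and satisfies (8), with $v=f-u$, for some $w\in\mathcal A$. If $|u|_{BV}>0$, then $u$ minimizes $M$ for some $\lambda>0$.*

*Proof.* The value $e(\mu)$ of the problem is convex and nonincreasing on $[0,\infty)$. For $f\ne0$, (7) with $\lambda=\|f\|_2^2/\mu^2$ gives $e(\mu)\le\|f\|_2^2/\mu$, and for $f=0$ this bound is trivial. By Lemma 2.1 and weak compactness the value is attained, and solutions lie in $\mathcal A$.

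If $e(\mu)=0$, take $w=0$. Otherwise let $-\lambda$ be a subgradient of $e$ at $\mu$. We have $\lambda>0$, because $e$ tends to zero at infinity. Every $u'$ with $\mu'=\|f-u'\|_*<\infty$ satisfies
$$M(u')\ge e(\mu')+\lambda\mu'\ge e(\mu)+\lambda\mu\ge M(u).$$
Thus $u$ minimizes $M$, and the choice $u'=u$ shows $\|f-u\|_*=\mu$. Now apply Theorem 3.1. $\square$

## 4 Estimates

Our estimates come from comparing the two equations in (9). By (8), both $v$ and $w$ have G-norm at most $\mu$. Among all such functions, $w$ has the largest integral against an increasing function of $u$, and $v$ has the largest integral against an increasing function of $w$. We compare $w$ with $-v$ in the first case and $v$ with $w$ in the second.

Let $1<q<\infty$ and $\phi(s)=|s|^{q-1}\operatorname{sgn}s$. For $\xi=(u,v,w)\in\mathbb R^3$ put

$$I_1(\xi)=\phi(u)(v+w),\qquad I_2(\xi)=\phi(w)(v-w). \tag{10}$$

These functions, like $|u|^q$ and $|u+v|^q$, are multiplied by $|t|^q$ when $\xi$ is multiplied by $t\in\mathbb R$.

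**Definition 4.1.** A finite family $\xi^i=(u^i,v^i,w^i)$ in $\mathbb R^3$ is *admissible* if $\sum_iI_1(\xi^i)\ge0$ and $\sum_iI_2(\xi^i)\ge0$. We denote by $K_q$ the smallest constant such that
$$\sum_i|u^i|^q\le K_q^q\sum_i|u^i+v^i|^q$$
for all admissible families. An admissible family is *optimal* if the two sides are equal and positive.

The family $\{(1,0,0)\}$ shows that $K_q\ge1$. For an upper bound we set

$$\kappa_q=1-\max_{0\le s\le1}\frac{|s-s^{q-1}|}{1+s^q}>0,\qquad B_q=1+\frac1{\kappa_q}.$$

The maximum here is known as the numerical radius of the rotation by a right angle in two-dimensional $\ell^q$ (see [13]).

**Lemma 4.2.** *On any measure space, let $u,w,F\in L^q$ with $F\ge0$ satisfy*

$$\int\phi(u)(u-w)\le\int F|u|^{q-1},\qquad\int\phi(w)(w+u)\le\int F|w|^{q-1}. \tag{11}$$

*Then $\|u\|_q$ and $\|w\|_q$ are at most $B_q\|F\|_q$.*

*Proof.* By Hölder's inequality, (11) implies $\big|\|u\|_q-\|w\|_q\big|\le\|F\|_q$. Next we add the two inequalities and use $|w\phi(u)-u\phi(w)|\le(1-\kappa_q)(|u|^q+|w|^q)$. This gives

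$$\kappa_q\big(\|u\|_q^q+\|w\|_q^q\big)\le\|F\|_q\big(\|u\|_q^{q-1}+\|w\|_q^{q-1}\big).$$

Hence the smaller of the two norms is at most $\|F\|_q/\kappa_q$. $\square$

The next lemma expresses $K_q$ through a pointwise inequality. This way of finding sharp constants is in the spirit of Burkholder [6].

**Lemma 4.3.** *We have $K_q\le B_q$, and there is an optimal family with at most four members. There are $\alpha,\beta>0$ such that*

$$\mathcal L(\xi):=|u|^q-K_q^q|u+v|^q+\alpha I_1(\xi)+\beta I_2(\xi)\le0\qquad\text{for all }\xi\in\mathbb R^3. \tag{12}$$

*Moreover $K_2=3/\sqrt8$, and $K_q\sim B_q\sim q^*/\log q^*$ as $q^*=\max\{q,q/(q-1)\}\to\infty$.*

*Proof.* An admissible family satisfies (11) for the counting measure with $F=|u+v|$, so $K_q\le B_q$. By Carathéodory's theorem for cones in $\mathbb R^4$ and by homogeneity, the sums of $I_1$, $I_2$, $|u|^q$ and $|u+v|^q$ over any family are reproduced by a family with four members. The admissible families with four members and $\sum|u^i+v^i|^q=1$ form a compact set by Lemma 4.2. Thus an optimal family exists.

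The convex cone generated by the vectors $(I_1,I_2,|u|^q-K_q^q|u+v|^q)$ does not meet the open positive octant. Separation gives $\alpha,\beta,\gamma\ge0$, not all zero, with
$$\alpha I_1+\beta I_2+\gamma\big(|u|^q-K_q^q|u+v|^q\big)\le0\quad\text{on }\mathbb R^3.$$
The point $(1,2,1)$ shows that $\gamma>0$, and we normalize $\gamma=1$. The points $(1,-1,0)$ and $(1,-1,1)$ then give $\alpha\ge1$ and $\beta\ge1/2$.

For $q=2$ the identity

$$u^2-\tfrac98(u+v)^2+\tfrac32I_1+\tfrac92I_2=-\tfrac18(6w-u-3v)^2$$

yields $K_2^2\le9/8$. Equality holds for the admissible family

$$(1,-1,-\tfrac13),\qquad\sqrt8\,(1,0,\tfrac16). \tag{13}$$

It remains to prove the asymptotics. The substitution $s\mapsto s^{q-1}$ shows that $\kappa_q=\kappa_{q/(q-1)}$. For $q\ge2$,

$$\kappa_q=\min_{0\le s\le1}\frac{1-s+s^{q-1}+s^q}{1+s^q}\ge\min_{0\le s\le1}\max\{1-s,s^q\}.$$

Fix $0<\epsilon<1$ and let $s_0=1-(1-\epsilon)q^{-1}\log q$. For large $q$ we have $s_0^q=q^{-1+\epsilon+o(1)}>1-s_0$, and so $\kappa_q\ge1-s_0$. This proves $B_q\le(1+o(1))q^*/\log q^*$.

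For the lower bound let $|b|\le1$, $y=\phi(b)$, $H=1-b+y+|b|^q$, and

$$f^1=H\frac{1+y}{1+y^2},\qquad f^2=H\frac{1-y}{1+y^2}.$$

Then $f^1-yf^2=yf^1+f^2=H$. It follows that the family $(1,f^1-1,b)$, $(-b,f^2+b,1)$ has $\sum I_1=\sum I_2=0$, whence $K_q\ge(|f^1|^q+|f^2|^q)^{-1/q}$. As $q\to\infty$ we take $b=q^{-1/(q-1)}$, so that $y\to0$. As $q\to1$ we take $b=1-q$, so that $y\to-1$. In both cases $(|f^1|^q+|f^2|^q)^{1/q}\sim H\sim\log q^*/q^*$. $\square$

We can now prove the main estimate. By Theorem 3.1 it applies to every saddle point, and hence to every minimizer of $M$.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^n$ be open, $f\in L^2$ and $\mu\ge0$. Let $u,w\in\mathcal A$ satisfy (8) with $v=f-u$. If also $f\in L^q$, $1<q<\infty$, then*

$$\|u\|_q\le K_q\|f\|_q,\qquad\|w\|_q\le B_q\|f\|_q. \tag{14}$$

*If also $f\in L^1$, then $|\{\max(|u|,|w|)>t\}|\le3\|f\|_1/t$ for all $t>0$.*

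*Proof.* If $\mu=0$, then $u=f$ and $w=0$, so let $\mu>0$. We apply Lemma 2.2 with $(\zeta,g,h)=(u,w,-v)$ and with $(\zeta,g,h)=(w,v,w)$. For $\theta$ and $\eta$ as in that lemma we get

$$\begin{aligned}\int\eta\,\theta(u)(v+w)&\ge-2\mu\int|\nabla\eta||\theta(u)|,\\ \int\eta\,\theta(w)(v-w)&\ge-2\mu\int|\nabla\eta||\theta(w)|.\end{aligned} \tag{15}$$

In this proof we take $\eta=1$. Put $z=\max(|u|,|w|)$ and $d(t)=|\{z>t\}|$.

We first choose $\theta(s)=\operatorname{sgn}(s)\min\{1,k(|s|-t)_+\}$ and let $k\to\infty$. By dominated convergence, (15) holds for $\theta(s)=\operatorname{sgn}(s)\chi_{\{|s|>t\}}$. Inserting $v=f-u$ and adding the two lines gives

$$\int\big[\theta(u)(u-w)+\theta(w)(w+u)\big]\le2\int_{\{z>t\}}|f|.$$

Where both $|u|$ and $|w|$ exceed $t$, the bracket equals $2|u|$ or $2|w|$. Where exactly one does, it is at least $z-t$. Elsewhere it vanishes. So it is nonnegative, and at least $2t$ on $\{z>3t\}$. Therefore

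$$t\,d(3t)\le\int_{\{z>t\}}|f|, \tag{16}$$

which proves the weak type estimate.

Now let $f\in L^q$. We show that $z\in L^q$. Put $\epsilon=3^{-q-2}$ and $g(t)=t^{-1}\int_{\{|f|>\epsilon t\}}|f|$. By Fubini's theorem, $\int_0^\infty t^{q-1}g(t)\,dt<\infty$. From (16) we have $d(3t)\le\epsilon d(t)+g(t)$. Since $d(t)\le\|z\|_2^2/t^2$ and $9\epsilon<1$, iteration gives
$$d(t)\le\sum_{k\ge1}\epsilon^{k-1}g(3^{-k}t).$$
As $3^q\epsilon<1$, it follows that $\int_0^\infty t^{q-1}d(t)\,dt<\infty$.

Thus $u,v,w\in L^q$. We take $\theta(s)=\operatorname{sgn}(s)\min\{k|s|,|s|^{q-1},k\}$ in (15) and let $k\to\infty$. This gives $\int I_1(u,v,w)\ge0$ and $\int I_2(u,v,w)\ge0$. Integrating (12) proves the bound for $u$. Lemma 4.2 with $F=|f|$ proves the bound for $w$. $\square$

For $q=\infty$ the geometry of $\Omega$ enters. Let $\omega_n$ be the volume of the unit ball. We assume that for some $\Lambda\ge1$,

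$$\Lambda P(E)\ge n\omega_n^{1/n}|E|^{1-1/n}\quad\text{for all }E\subset\Omega\text{ of finite measure with }0<|E|\le|\Omega|/2. \tag{17}$$

On $\mathbb R^n$ this is the isoperimetric inequality, with $\Lambda=1$. On a bounded connected Lipschitz domain it holds for some $\Lambda$ by the relative isoperimetric inequality [1].

The proof below begins with a known level set argument for boundedness (see Bredies, Iglesias and Mercier [5, Proposition 1]), which Theorem 4.4 makes applicable here. To obtain a bound independent of $\mu$ we combine a weighted $L^q$ estimate with an averaging over balls, a device used by Lieb [12].

**Theorem 4.5.** *Let $\Omega$ satisfy (17), let $f\in L^2\cap L^\infty$, and let $u,w$ be as in Theorem 4.4. Then, with an absolute constant $C$,*

$$\max\{\|u\|_\infty,\|w\|_\infty\}\le C\,n\,(1+\log\Lambda)\,\|f\|_\infty.$$

*Proof.* We may assume $\mu>0$ and $f\ne0$. Multiplying $f,u,w,\mu$ by a common factor, we arrange $\|f\|_\infty=1$. By Theorem 4.4, $z=\max(|u|,|w|)$ belongs to $L^q$ for $2\le q<\infty$.

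For $t>0$ let $E$ be one of the four sets $\{\pm u>t\}$, $\{\pm w>t\}$. We use the second inequality in (5) with $\eta=1$ and $\theta(s)=\pm\min\{1,k(\pm s-t)_+\}$. Letting $k\to\infty$ gives

$$\mu P(E)\le\int_E(z+|f|). \tag{18}$$

The right side is at most $\|z+|f|\|_{2n}|E|^{1-1/(2n)}$. By (17), the measure $|E|$ is therefore either zero or bounded below independently of $t$. Since $|E|\to0$ as $t\to\infty$, the number $A=\|z\|_\infty$ is finite.

We may assume $A>6$. Fix $t=A/2$ and choose one of the four sets $E$ with $|E|>0$. By (18), $\mu P(E)\le2A|E|$. Since $B_2=2$, (14) gives $|E|\le16A^{-2}\|f\|_2^2\le|\Omega|/2$.

Let $r=n\mu/A$ and $E_x=E\cap B(x,r)$. Then

$$\int_{\mathbb R^n}P(E_x)\,dx\le\omega_nr^n\Big(P(E)+\frac nr|E|\Big)\le\frac{3A}\mu\int_{\mathbb R^n}|E_x|\,dx.$$

For the first inequality, multiply $\chi_E$ by a mollification of $\chi_{B(x,r)}$, apply the product rule, integrate in $x$, and pass to the limit by lower semicontinuity and Fatou's lemma. Hence there is an $x_0$ with $|E_{x_0}|>0$ and $\mu P(E_{x_0})\le3A|E_{x_0}|$. By (17),

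$$|E_{x_0}|\ge\omega_n\Big(\frac{n\mu}{3A\Lambda}\Big)^n.$$

Now take $\eta(x)=e^{-|x-x_0|/\mu}$ in (15), and let $\theta$ tend to $\phi$ as before, for any $q\ge2$. Since $\mu|\nabla\eta|=\eta$, we obtain (11) for the measure $\eta\,dx$ with $F=3$. We have $\int\eta\le\omega_nn!\,\mu^n\le\omega_n(n\mu)^n$, and $\eta\ge e^{-n}$ on $E_{x_0}$. One of $|u|$, $|w|$ exceeds $A/2$ throughout $E_{x_0}$, so Lemma 4.2 gives

$$\Big(\frac A2\Big)^qe^{-n}(3A\Lambda)^{-n}\le(3B_q)^q.$$

Thus $A\le6B_q(9A\Lambda)^{n/q}$. We choose $q=n\log(9A\Lambda)\ge2n$. By Lemma 4.3 and the continuity of $\kappa_q$, we have $B_q\le C_0q/\log q$ for all $q\ge2$. So $\tau=A/n$ satisfies $\tau\le1$ or

$$\tau\le6eC_0\frac{\log(9n\tau\Lambda)}{\log(2n)}\le6eC_0\big(1+2\log(5\tau\Lambda)\big).$$

This implies $\tau\le C(1+\log\Lambda)$. $\square$

We turn to data outside $L^2$. For $n\ge2$, the exponent $2$ in Theorem 3.1 cannot be lowered. To see this, assume $0\in\Omega$ and write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$. Let $f=x_1|x'|^{-2}\log|x'|$ on a small cube centered at $0$, and $f=0$ elsewhere. Then $f\in L^q$ for all $q<2$. Put
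$$\zeta_r=\partial_1\big[\Psi(x'/r)\,b(x'')\big],$$
where $\Psi\in C_c^\infty$ is radial with $\Psi(0)=1$, and $b$ is a smooth function with integral one supported near $0$ (omitted if $n=2$). As $r\to0$, both $|\zeta_r|_{BV}$ and the supremum norm of the bracket stay bounded. If $M(u)$ were finite for some $u\in X$, then $\int f\zeta_r=\int u\zeta_r+\int(f-u)\zeta_r$ would be bounded. But scaling gives $\int f\zeta_r=-\pi\log r+O(1)$. Hence $M\equiv\infty$.

Nevertheless the system (9) remains solvable. We interpret it through truncations, as is customary for total variation problems with rough data [2]. For $f,u,w\in L^2$, the conditions below are equivalent to (8), by Lemma 2.2 and the limit $k\to\infty$.

**Theorem 4.6.** *Let $\Omega\subset\mathbb R^n$ be open, $1<q<\infty$, $f\in L^q$ and $\mu>0$. There are $u,w\in L^q$ satisfying (14), $\|f-u\|_*\le\mu$, $\|w\|_*\le\mu$, and for all $k$*

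$$\int wT_k(u)=\mu|T_k(u)|_{BV},\qquad\int(f-u)T_k(w)=\mu|T_k(w)|_{BV}.$$

*Proof.* Corollary 3.2 provides solutions $(u_j,w_j)$ of (8) for the data $T_j(f)$, which converge to $f$ in $L^q$. By (14) these solutions are bounded in $L^q$. Since $|T_k(s)|\le C_k|s|^{q-1}$, (5) with $\eta=1$ bounds $|T_k(u_j)|_{BV}$ and $|T_k(w_j)|_{BV}$ uniformly in $j$.

Along a diagonal subsequence all these truncations converge almost everywhere. Hence $u_j\to u$ and $w_j\to w$ almost everywhere, with limits in $L^q$ by Fatou's lemma. The convergence also holds weakly in $L^q$, so (14) and the bounds on the G-norms pass to the limit.

Let $\eta_R(x)=\min\{1,(2-|x|/R)_+\}$. Then $\eta_RT_k(u_j)\to\eta_RT_k(u)$ in $L^{q/(q-1)}$. From (5) and lower semicontinuity we get

$$\mu\int\eta_R|DT_k(u)|\le\int\eta_R\,wT_k(u)+\frac\mu R\|T_k(u)\|_1.$$

Letting $R\to\infty$ gives $\mu|T_k(u)|_{BV}\le\int wT_k(u)$, and (3) gives the reverse inequality. The second identity is proved in the same way. $\square$

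## 5 Sharpness

The bound $K_q$ was derived from only two integral inequalities. We now show that nothing was lost. We first construct solutions of a discrete problem in which $u$ and $w$ jump alternately. Then we transfer them to a domain consisting of rooms joined by narrow doors.

**Definition 5.1.** A *chain* consists of triples $(u_k,v_k,w_k)\in\mathbb R^3$ and masses $m_k>0$, $1\le k\le N$, with $N\ge4$ even, having the following properties. With $S_k=w_k+v_k$ and $D_k=w_k-v_k$, we have $D_1=D_N=0$, and for $1\le k<N$

$$u_k=u_{k+1},\quad m_kS_k+m_{k+1}S_{k+1}=0,\quad S_k(w_k-w_{k+1})>0\qquad(k\text{ odd}), \tag{19}$$

$$w_k=w_{k+1},\quad m_kD_k+m_{k+1}D_{k+1}=0,\quad D_k(u_k-u_{k+1})>0\qquad(k\text{ even}). \tag{20}$$

The norms $\|x\|_q$ and the scalar product $\langle x,y\rangle$ on $\mathbb R^N$ are taken with respect to the masses $m_k$.

**Lemma 5.2.** *Let $n\ge2$, $1<q\le\infty$ and $C>0$. Suppose that a chain satisfies $\|u\|_q>C\|u+v\|_q$. Then there are a simply connected Lipschitz polygon $\Pi$, a bounded function $f$ on $\Omega=\Pi\times(0,1)^{n-2}$, a number $\lambda>0$ and a minimizer $U$ of $M$ such that $\|U\|_q>C\|f\|_q$.*

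*Proof. Step 1: the discrete problem.* Write $(\Sigma y)_k=\sum_{j\le k}m_jy_j$. If $(\Sigma y)_N=0$, summation by parts gives

$$\langle y,x\rangle=\sum_{k<N}(\Sigma y)_k(x_k-x_{k+1}).$$

Put $W=\Sigma w$ and $V=\Sigma v$. By the definition of a chain, $W_k=V_k=m_kS_k/2$ for odd $k$, and $W_k=-V_k=m_kD_k/2$ for even $k$. In particular $W_N=V_N=0$.

We change $v$ by multiplying $V_k$ by $1+\epsilon$ for each odd $k$, with $\epsilon>0$ so small that $\|u\|_q>C\|u+v\|_q$ remains true. With the new $v$, put $g=u+v$, $c_k=|V_k|$ and $c_0=0$. For $1\le k<N$ we then have $c_k>0$ and

$$\begin{aligned}&|W_k|<c_k,\quad V_k=c_k\operatorname{sgn}(w_k-w_{k+1})&&(k\text{ odd}),\\ &W_k=c_k\operatorname{sgn}(u_k-u_{k+1})&&(k\text{ even}).\end{aligned}$$

We claim that $u$ is the only solution of

$$J(x):=\sum_{k<N}c_k|x_k-x_{k+1}|\to\min\quad\text{subject to }|(\Sigma(g-x))_k|\le c_k\ \ (1\le k\le N). \tag{21}$$

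The vector $u$ is feasible, and $J(u)=\langle w,u\rangle$. For any feasible $x$ we have $J(x)\ge\langle w,x\rangle$, with equality only if $x_k=x_{k+1}$ for all odd $k$. Furthermore

$$\langle w,x-u\rangle=\sum_{k\text{ odd}}\big(V_k-(\Sigma(g-x))_k\big)(w_k-w_{k+1})\ge0,$$

with equality only if $(\Sigma(x-u))_k=0$ for all odd $k$. Thus $J(x)\ge J(u)$. If equality holds, the two conditions give successively $x_1=u_1$, $x_2=u_2$, and so on. This proves the claim.

*Step 2: the domain.* We write the proof for $n=2$. For $n>2$ the additional variables are integrated out.

Fix $\delta>0$ with $4\delta\max c_k\le\min m_k$. Let $a$ be the continuous function on $[0,N]$ which is affine between consecutive multiples of $1/2$ and satisfies

$$a(k)=\delta c_k,\qquad a(k-\tfrac12)=2m_k-\tfrac\delta2(c_{k-1}+c_k).$$

On $[k-1,k]$ it has integral $m_k$ and is at most $2m_k$. It rises from both endpoints to the midpoint with slope at least $3m_k$. For $\sigma>0$ let

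$$\Omega=\Pi=\{(s,t):0<s<N,\ 0<t<\sigma a(s)\},\qquad\gamma=(1+\sigma^2\|a'\|_\infty^2)^{1/2}.$$

The room $R_k=\Omega\cap\{k-1<s<k\}$ has area $\sigma m_k$. For $y\in\mathbb R^N$ put $\hat y=\sum y_k\chi_{R_k}$. Then $|\hat y|_{BV}=\sigma\delta J(y)$. We claim that

$$|(\Sigma y)_k|\le c_k\text{ for all }k\quad\Longrightarrow\quad\|\hat y\|_*\le\gamma/\delta. \tag{22}$$

Define a Lipschitz function $F$ by $F(0)=0$ and $F'=\delta y_ka$ on $(k-1,k)$. Then $|F(k)|=\delta|(\Sigma y)_k|\le a(k)$, and $|F'|\le4\delta\max_j c_j\le m_k$ on $(k-1,k)$. Comparing slopes, we find $|F|\le a$ everywhere. For $\zeta\in C^1(\overline\Omega)$ let $Z(s)=\int_0^1\zeta(s,\tau\sigma a(s))\,d\tau$. Then

$$\delta\int\hat y\zeta=\sigma\int_0^NF'Z\,ds=-\sigma\int_0^NFZ'\,ds\le\sigma\int_0^Na|Z'|\,ds\le\gamma\int|\nabla\zeta|.$$

On a bounded Lipschitz domain every $BV$ function is an $L^1$ limit of such functions $\zeta$ with convergent variations. This proves (22).

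*Step 3: the limit $\sigma\to0$.* Let $f=\hat g$, and let $U$ solve the problem of Corollary 3.2 with $\mu=\gamma/\delta$. By (22), $\hat u$ is feasible for that problem, so $|U|_{BV}\le\sigma\delta J(u)$.

Let $x_k$ be the mean of $U$ over $R_k$. Testing $f-U$ with the characteristic function of $R_1\cup\dots\cup R_k$ gives $|(\Sigma(g-x))_k|\le\gamma c_k$. Choose $y$ with $(\Sigma y)_k=c_k\operatorname{sgn}(x_k-x_{k+1})$ for $k<N$ and $(\Sigma y)_N=0$. Then (22) gives

$$\sigma J(x)=\int\hat yU\le\frac\gamma\delta|U|_{BV}\le\gamma\sigma J(u).$$

As $\sigma\to0$ we have $\gamma\to1$. The vectors $x$ stay bounded, and each of their limit points solves (21). By Step 1, $x\to u$.

For small $\sigma$ we thus have $\|x\|_q>C\|g\|_q$, and Jensen's inequality gives $\|U\|_q>C\|f\|_q$. Since $u_2\ne u_3$, the function $U$ is not constant for small $\sigma$. By Corollary 3.2 it minimizes $M$ for some $\lambda>0$. $\square$

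It remains to find chains whose ratio is close to $K_q$. The first order conditions for (12) supply exactly the signs required in (19) and (20).

**Theorem 5.3.** *Let $n\ge2$. Assume either that $1<q<\infty$ and $0<C<K_q$, or that $q=\infty$ and $C>0$ is arbitrary. Then there are a bounded simply connected Lipschitz domain $\Omega\subset\mathbb R^n$, a polygon if $n=2$, a bounded function $f$, a number $\lambda>0$ and a minimizer $U$ of $M$ with $\|U\|_q>C\|f\|_q$.*

*Proof.* By Lemma 5.2 it suffices to find a chain with $\|u\|_q>C\|u+v\|_q$.

For $q=\infty$ we define, for indices between $1$ and $N$,

$$\begin{aligned}(u,v,w)_{2j}&=(-1)^j(2j-1,\,-2j-1,\,-2j),\\ (u,v,w)_{2j+1}&=(-1)^j(-2j-1,\,2j-1,\,-2j),\end{aligned}$$

and then reset $w_1=v_1$ and $w_N=v_N$. The first and third conditions in (19) and (20) hold by inspection. Also $S_kS_{k+1}<0$ for odd $k$, and $D_kD_{k+1}<0$ for even $k<N$. So the second conditions determine positive masses recursively from $m_1=1$. For this chain $\|u\|_\infty=N-1$ and $\|u+v\|_\infty=2$, and we take $N$ large.

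From now on let $1<q<\infty$.

*Step 1: an ordered family.* Take an optimal family $\xi^1,\dots,\xi^r$ without zero members. If $q=2$, take (13). Summing (12) over the family, we see that $\sum I_1=\sum I_2=0$ and that $\mathcal L(\xi^i)=0$ for each $i$. Thus each $\xi^i$ maximizes $\mathcal L$.

We claim that $u^i\ne0$ and $w^i\ne0$. For (13) this is clear, so let $q\ne2$. At a maximum $(u,v,0)$ we have, for all real $s$,

$$0\ge\mathcal L(u,v,s)-\mathcal L(u,v,0)=\alpha\phi(u)s+\beta v\phi(s)-\beta|s|^q.$$

The odd functions $s$ and $\phi(s)$ vanish at $0$ to different orders, both less than $q$. Their coefficients must therefore vanish, so $u=v=0$. At a maximum $(0,v,w)$ we have likewise

$$0\ge\mathcal L(s,v-s,w)-\mathcal L(0,v,w)=\alpha(v+w)\phi(s)-\beta\phi(w)s+(1-\alpha)|s|^q,$$

so $v=w=0$. This proves the claim.

The equations $\partial_v\mathcal L=\partial_w\mathcal L=0$ at the points $\xi^i$ can now be written as

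$$\frac{w+v}u=\frac wu-1+\phi^{-1}\Big(\frac{\alpha+\beta\phi(w/u)}{qK_q^q}\Big),\qquad\frac{w-v}w=\frac{\alpha\phi(u/w)-\beta}{\beta(q-1)}.$$

By the first equation, two members with the same ratio $w/u$ have the form $\xi$ and $t\xi$. We replace them by $(1+|t|^q)^{1/q}\xi$, which changes none of the sums. So we may assume that the ratios are distinct. On the family,

$$\frac{w+v}u\text{ increases strictly with }\frac wu,\qquad\frac{w-v}w\text{ increases strictly with }\frac uw. \tag{23}$$

We may also assume that no $I_\nu(\xi^i)$ vanishes, $\nu=1,2$. Indeed, $r=1$ is impossible, since $I_1=I_2=0$ would force $w=0$. If $r=2$ and $I_\nu$ vanishes at one member, it vanishes at both, contrary to (23). If $r\ge3$, the vectors $(\phi(u^i),\phi(w^i))$ are pairwise independent in $\mathbb R^2$, so they satisfy a linear relation whose coefficients $e_i$ are all nonzero. We replace $v^i$ by $v^i+\epsilon e_i$ with small $\epsilon>0$. This makes every $I_\nu(\xi^i)$ nonzero. It preserves (23), the identities $\sum I_\nu=0$, and the inequality

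$$\Delta:=\sum_i\big(|u^i|^q-C^q|u^i+v^i|^q\big)>0.$$

*Step 2: words.* Put $\pi_\nu(i)=2|I_\nu(\xi^i)|/\sum_j|I_\nu(\xi^j)|$. Since $\sum I_\nu=0$, the weights $\pi_\nu$ sum to one over the indices where $I_\nu>0$, and also over those where $I_\nu<0$.

Let $N\ge4$ be even. Set $\nu(k)=1$ for odd $k$ and $\nu(k)=2$ for even $k$. A *word* is a sequence $(i_2,\dots,i_{N-1})$ of indices such that

$$I_{\nu(k)}(\xi^{i_k})\,I_{\nu(k)}(\xi^{i_{k+1}})<0\qquad(2\le k\le N-2).$$

For a word and $2\le k\le N-1$ define

$$\rho_k=\prod_{2\le l<k}\pi_{\nu(l)}(i_l)\prod_{k<l\le N-1}\pi_{\nu(l-1)}(i_l)>0.$$

Then $\rho_k\pi_{\nu(k)}(i_k)=\rho_{k+1}\pi_{\nu(k)}(i_{k+1})$, that is,

$$\rho_kI_{\nu(k)}(\xi^{i_k})+\rho_{k+1}I_{\nu(k)}(\xi^{i_{k+1}})=0\qquad(2\le k\le N-2). \tag{24}$$

Moreover, for all $k$ and $i$,

$$\sum_{\text{words with }i_k=i}\rho_k=1. \tag{25}$$

To verify (25), sum over the letters one at a time, moving from the two ends towards position $k$. Given its inner neighbor, each letter runs through one sign class, over which its factor in $\rho_k$ sums to one.

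*Step 3: chains.* Given a word, we set

$$(u_k,v_k,w_k)=t_k\xi^{i_k},\qquad m_k=\rho_k|t_k|^{-q}\qquad(2\le k\le N-1).$$

Here $t_2=1$, and the numbers $t_k\ne0$ are chosen successively so that $u_k=u_{k+1}$ for odd $k$ and $w_k=w_{k+1}$ for even $k$.

Let $2\le k\le N-2$. By homogeneity, (24) gives the second condition in (19) or (20), after division by $\phi(u_k)$ or $\phi(w_k)$. For odd $k$ it follows that $S_k-S_{k+1}$ has the sign of $S_k\neq0$. Since $u_k=u_{k+1}$, (23) shows that $w_k-w_{k+1}$ has this sign too. This is the third condition in (19). For even $k$, the third condition in (20) follows in the same way from the second part of (23).

We complete the chain at its two ends. For $(k,l)=(1,2)$ and $(k,l)=(N,N-1)$ put

$$u_k=u_l,\qquad v_k=w_k=-2|w_l|\operatorname{sgn}S_l,\qquad m_k=\frac{m_l|S_l|}{4|w_l|}.$$

Then $D_1=D_N=0$, and (19) holds at the indices $1$ and $N-1$. By homogeneity, $m_k|u_k+v_k|^q\le C'\rho_l$, where $C'$ depends only on $q$ and the family.

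Each word has now produced a chain. Summing over all words and using (25), we obtain

$$\sum_{\text{words}}\big(\|u\|_q^q-C^q\|u+v\|_q^q\big)\ge(N-2)\Delta-2rC'C^q.$$

For large $N$ the right side is positive, so one of the chains satisfies $\|u\|_q>C\|u+v\|_q$. $\square$

## 6 Conclusion

For data in $L^2$, the saddle point theorem of [10] holds on every open set in every dimension. The optimality conditions bound the cartoon and the rescaled dual variable in $L^q$, $1<q<\infty$, by the $L^q$-norm of the image, uniformly in the regularization parameter. For the cartoon, $K_q$ is the best constant valid for all domains. Thus Meyer's decomposition can increase the $L^2$-norm of an image, but by no more than the factor $3/\sqrt8$. It can increase the supremum norm by any factor on a suitable polygon, while the factor stays bounded on each domain satisfying (17).

Our examples use domains with narrow doors. We have not determined the best constants on a fixed domain such as a square or $\mathbb R^n$, and we do not know whether the factor $n$ in Theorem 4.5 is necessary.

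## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of bounded variation and free discontinuity problems*, Oxford University Press, 2000.

[2] F. Andreu-Vaillo, V. Caselles, and J. M. Mazón, *Parabolic quasilinear equations minimizing linear growth functionals*, Birkhäuser, 2004.

[3] G. Aubert and J.-F. Aujol, *Modeling very oscillating signals. Application to image processing*, Appl. Math. Optim., 51 (2005), pp. 163–182.

[4] J.-F. Aujol, G. Aubert, L. Blanc-Féraud, and A. Chambolle, *Image decomposition into a bounded variation component and an oscillating component*, J. Math. Imaging Vision, 22 (2005), pp. 71–88.

[5] K. Bredies, J. A. Iglesias, and G. Mercier, *Boundedness and unboundedness in total variation regularization*, arXiv:2203.03264.

[6] D. L. Burkholder, *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab., 12 (1984), pp. 647–702.

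[7] I. Ekeland and R. Témam, *Convex analysis and variational problems*, SIAM, 1999.

[8] J. Gilles and Y. Meyer, *Properties of BV−G structures + textures decomposition models. Application to road detection in satellite images*, IEEE Trans. Image Process., 19 (2010); arXiv:2411.04456.

[9] A. Haddad and Y. Meyer, *Variational methods in image processing*, UCLA CAM Report, 2004.

[10] S. Kindermann and S. Osher, *Saddle point formulation for a cartoon-texture decomposition*, UCLA CAM Report 05-42, 2005.

[11] T. M. Le, L. H. Lieu, and L. A. Vese, *$(\Phi,\Phi^*)$ image decomposition models and minimization algorithms*, UCLA CAM Report 05-13, 2005.

[12] E. H. Lieb, *On the lowest eigenvalue of the Laplacian for the intersection of two domains*, Invent. Math., 74 (1983), pp. 441–448.

[13] J. Merí and A. Quero, *On the numerical index of the real two-dimensional $L_p$ space*, arXiv:2205.08807.

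[14] Y. Meyer, *Oscillating patterns in image processing and nonlinear evolution equations*, University Lecture Series 22, American Mathematical Society, 2001.

[15] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, 60 (1992), pp. 259–268.
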